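# Bounded Regret against the Best $r$ Arms Takes About $r+\sqrt{r\ln r}$ Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner probes $k$ of $n$ arms in each round, observes their rewards, and earns the largest. Against the best single arm, one spare probe is known to make the regret independent of the horizon $T$. We determine how many spare probes this takes against the best *set* of $r$ arms, for arbitrary reward sequences. There is an exact threshold $s_r$, defined by small linear programs, and

$$s_r=\sqrt{r\ln r}+O(\sqrt r).$$

For $k\ge r+s_r$, the minimax regret is bounded in $T$ for every $n$. For $r\le k<r+s_r$ and all large $n$, it grows as $\sqrt T$, even for i.i.d. binary reward vectors. For $k>r+s_r$, it is $\Theta(\min\{T,n^r\})$, with constants depending only on $r$ and $k$. The algorithm resembles bounded ratio updates from policy optimization. It restricts the factor by which an update moves each weight, so that all errors can be charged, round by round, to the extra reward that the spare probes earn.

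## 1 Introduction

Many learning systems try several options and keep the best outcome. A portfolio runs several solvers on one instance, and a search engine shows several results to one user [12, 14]. The value of a set of options is then the maximum of their rewards, and the usual benchmark is the best fixed set of $r$ options. A learner that also tries $r$ options per round has worst-case regret of order $\sqrt T$.

A slightly larger budget can remove the dependence on $T$. Bhaskara et al. [4] showed this for $r=1$, with two probes under full information and three probes for independent stochastic arms. They left the adversarial bandit case as their main open problem. Guan [8] obtained the optimal rate for $r=1$ with independent arms, which is $\Theta(\min\{T,n\})$ for two probes, and also studied fixed reward arrays and several kinds of feedback. We claim no novelty for $r=1$.

Other work trades resources for regret in related ways. Orton and Falck [11] use a larger budget to reduce the exponent of $T$. Saad and Blanchard [13] obtain constant regret by averaging two experts under exp-concave losses, and Di Gregorio et al. [6] study noisy pairwise probes in convex optimization. For benchmarks with $r>1$, online greedy methods [12, 14] guarantee a fixed fraction of the optimum. One can also treat each $r$-set as a single arm and probe two sets at once, but this needs $2r$ probes. To our knowledge, the smallest budget that gives bounded regret was not known for any $r\ge2$.

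We determine it for every $r$. Our analysis has an analogue in the bounded ratio framework of Ao et al. [1]. They show that the optimal policy update with likelihood ratios in $1\pm\epsilon$ improves the return by $\epsilon$ times a mean absolute advantage. They also show that an inexact update loses only an advantage-weighted absolute error. Gain and error are thus of the same order, and improvement depends on which is larger. We arrange a similar comparison for probing, with the following results.

- We define a number $\theta$ that measures the best estimation error relative to the gain from spare probes.
- If $\theta\le1$, a bounded ratio algorithm has regret independent of $T$ on every reward sequence.
- If $\theta>1$ and $n$ is large enough, every algorithm has regret $\Omega(\sqrt T)$.
- The transition occurs at $\sqrt{r\ln r}+O(\sqrt r)$ spare probes.

In particular, as $r$ grows, a vanishing relative increase in the budget is enough for bounded regret.

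## 2 Notation

**Probing game:** There are $n$ arms, with $n>k$ and $n\ge r$. An adversary fixes $x_1,x_2,\ldots\in[0,1]^n$. In round $t$, the learner chooses a nonempty set $S_t$ of at most $k$ arms, observes $x_{t,i}$ for $i\in S_t$, and earns $f_t(S_t)$, where $f_t(S):=\max_{i\in S}x_{t,i}$. We drop $t$ when the round is fixed.

**Regret:** Let $\mathcal A$ be the family of all $r$-sets of arms, and let $N:=\binom nr$. The minimax regret is

$$\mathcal R_T:=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\ \max_{A^*\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big(f_t(A^*)-f_t(S_t)\big).$$

Learners may randomize. A lower bound for a random reward sequence is also a lower bound on $\mathcal R_T$.

**Spare probes:** For $k\ge r$, put $s:=\min\{k-r,r\}$. A uniformly random $s$-subset of an $r$-set meets $m$ marked elements with probability

$$h_s(m):=1-\binom{r-m}{s}\Big/\binom rs .$$

This is a polynomial in $m$ of degree at most $s$, with $h_s(0)=0$ and

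$$s/r\le h_s(m)\le ms/r,\qquad m=1,\dots,r. \tag{1}$$

## 3 Overview of Contributions

**Anchor and challenger:** The learner probes a whole set $A\in\mathcal A$, the *anchor*. It spends its spare probes on a random $s$-subset $C$ of a second set $B\in\mathcal A$, the *challenger*. Its *surplus* is $g:=f(A\cup C)-f(A)\ge0$. To learn whether $B$ is better than $A$, it needs the gain $(f(B)-f(A))_+$. For binary rewards with $f(A)=0$, this gain is the OR of $r$ bits, of which only $s$ are seen. The mean of any estimate is therefore a polynomial of degree at most $s$ in those bits.

**Error relative to surplus:** If $m$ of the bits equal one, the expected surplus is $h_s(m)$. We measure the approximation error in this unit:

$$\theta(r,s):=\min\big\{\theta:\ \exists\,Q,\ \deg Q\le s,\ Q(0)=1,\ 0\le Q(m)\le\theta\,h_s(m)\text{ for }m=1,\dots,r\big\}. \tag{2}$$

Here $1-Q$ approximates OR from below. For $s=0$ the program is infeasible, and we set $\theta(r,0)=\infty$. The value is nonincreasing in $s$, and $\theta(r,r)=0$. The threshold is

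$$s_r:=\min\{s:\theta(r,s)\le1\}.$$

**Bounded regret when $\theta\le1$:** The challenger is credited with an upper estimate of its gain, and the anchor is debited a lower estimate. The two differ by at most the surplus. A bounded ratio update keeps the remaining error at a small multiple of the surplus, so no error accumulates.

**Unbounded regret when $\theta>1$:** The dual of (2) gives two distributions on $r$ bits that agree on any $s$ coordinates. Their OR probabilities differ by more than the surplus. We hide this difference in noise that no probe set can profit from.

**Location of the threshold:** Approximating OR within error $\delta$ takes degree of order $\sqrt{r\ln(1/\delta)}$, as is known from work on approximate inclusion–exclusion and quantum search [5, 9, 10]. The tightest constraint in (2) has $\delta\approx s/r$, which suggests the order $\sqrt{r\ln r}$. We prove this for the weighted problem (2) and show that the leading constant is one.

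## 4 Method

We state the classification first and then develop its components.

### 4.1 The Probe Threshold

**Theorem 4.1 (Three regimes).** *For every $r\ge1$,*

$$\sqrt{r\ln r}-3\sqrt r\ <\ s_r\ \le\ \Big\lceil\sqrt{r(\ln r+2)}\,\Big\rceil ,$$

*and the following hold.*

1. *If $k<r$, then $\mathcal R_T\ge(1-k/r)T$.*
2. *If $r\le k<r+s_r$, then $\mathcal R_T=\Theta(\sqrt T)$ as $T\to\infty$, for every sufficiently large fixed $n$. If also $k\le r+\sqrt{r\ln r}-3\sqrt r$, then every $n\ge2r$ is large enough.*
3. *If $k\ge r+s_r$, then $\sup_T\mathcal R_T<\infty$ for every $n$. If $k>r+s_r$, then $\mathcal R_T=\Theta(\min\{T,n^r\})$, with constants depending only on $r$ and $k$.*

Appendix A.7 derives the theorem from the results below.

**Remark 4.2 (Small cases).** For $s=1$, nonnegativity at $m=r$ forces $Q(1)\ge1-1/r$. The choice $Q(m)=1-m/r$ is therefore optimal, and $\theta(r,1)=r-1$. For $s=2$ and $3\le r\le5$, the polynomial $(m-2)(m-3)/6$ shows that $\theta\le1$. Hence $s_1=s_2=1$ and $s_3=s_4=s_5=2$. Three probes give bounded regret against the best pair, while four probes do not suffice against the best triple.

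### 4.2 Estimating a Gain from Part of a Set

Suppose that $\theta=\theta(r,s)\le1$, and set $\vartheta:=\max\{\theta,1/2\}$ and $M:=3^r$. Take $Q$ optimal in (2) and expand $1-Q(m)=\sum_{j=1}^sc_j\binom mj$. Define

$$\phi(z):=\sum_{j=1}^sc_j\frac{\binom rj}{\binom sj}\binom zj,\qquad \hat G:=\int_{f(A)}^1\phi\big(|\{i\in C:x_i>v\}|\big)\,dv. \tag{3}$$

The learner can compute $\hat G$ after probing $A\cup C$.

**Lemma 4.3 (Lower and upper estimates).** *Fix $x$ and $A,B\in\mathcal A$, and let $C$ be a uniformly random $s$-subset of $B$. Then $|\hat G|\le Mg$ for every $C$, and*

$$\mathbb E[\hat G]\ \le\ (f(B)-f(A))_+\ \le\ \mathbb E[\hat G+\vartheta g].$$

Appendix A.1 gives the proof. The bound $|\hat G|\le Mg$ means that the estimate is nonzero only in rounds where the learner earns a surplus.

### 4.3 Bounded Ratio Updates

We maintain positive weights $(w_A)_{A\in\mathcal A}$ with sum $N$, and write $p:=w/N$. Given scores $u\in\mathbb R^{\mathcal A}$ and a step size $\eta$, the new weights $w^+$ are defined by

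$$\xi_A:=\eta\Big(p_A+\frac1N\Big)u_A,\qquad \tilde w_A:=\frac{w_A}{1-\xi_A},\qquad \frac{w_A^+}{1+w_A^+}:=\lambda\,\frac{\tilde w_A}{1+\tilde w_A}. \tag{4}$$

The scalar $\lambda$ is chosen so that the $w_A^+$ are positive with sum $N$. For a comparator $A^*$, define the potential

$$\Psi(w):=N\ln\Big(1+\frac1{w_{A^*}}\Big)+\sum_{A\in\mathcal A}\ln(1+w_A)\ \ge0 .$$

**Lemma 4.4 (Cost of a bounded ratio step).** *If $|\xi_A|\le\epsilon\le1/2$ for all $A$, then $\lambda$ exists and is unique, and*

$$\frac{\Psi(w^+)-\Psi(w)}{\eta}\ \le\ \sum_Ap_Au_A+2\epsilon\sum_Ap_A|u_A|-u_{A^*}.$$

The proof is in Appendix A.2. The hypothesis says that each ratio $w_A/\tilde w_A$ lies in $1\pm\epsilon$. The resulting cost is $2\epsilon$ times a mean absolute score, in analogy with Theorem 4.2 of [1]. That paper normalizes its update through the Fermi–Dirac entropy. The normalization in (4) corresponds to the Bose–Einstein entropy, and it gives an initial potential linear in $N$.

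### 4.4 Bounded Ratio Probing

Set

$$\sigma_0:=\begin{cases}1-\vartheta,&\theta<1,\\(2MN)^{-N},&\theta=1,\end{cases}\qquad \epsilon:=\frac{\sigma_0}{12M},\qquad \eta:=\frac{\sigma_0^2}{72M^3}.$$

**Algorithm 1 (Bounded ratio probing).** Start with $w_A=1$ for all $A$. In each round:

1. If $\theta<1$, let $\sigma:=\sigma_0$. If $\theta=1$, let $\sigma$ be the largest of the numbers $(2MN)^{-j}$, $1\le j\le N$, for which no weight lies in $(\sigma/(2M),\,N\sigma)$.
2. Let $\mathcal H:=\{A:w_A>\sigma/(2M)\}$. Draw the anchor $A\in\mathcal H$ with probability $\bar p_A:=p_A/p(\mathcal H)$.
3. Draw a challenger, choosing each $B\ne A$ with probability
$$q_B:=\vartheta p_B+\frac\sigma2\Big(p_B+\frac1N\Big).$$
With the remaining probability, probe only $A$ and end the round.
4. Probe $A\cup C$ for a uniformly random $s$-subset $C$ of $B$. Compute $g$ and $\hat G$.
5. Apply (4) with all scores zero except
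$$u_B:=\frac{\hat G+\vartheta g}{q_B},\qquad u_A:=-\mathbf 1\{B\in\mathcal H\}\,\frac{p_B}{p_A}\,\frac{\hat G}{q_B}.$$

Excluding light weights from play is a familiar device in bandit algorithms [2]. Here it keeps the anchor's ratio bounded. Light sets are still explored as challengers, which never lowers the reward. The idea of paying for learning with the probing surplus comes from the case $r=1$ [4, 8]. In particular, [4] shows that the better of two samples is at least as good in expectation as one sample from any distribution within a small enough ratio.

**Theorem 4.5 (Bounded regret).** *If $\theta(r,s)\le1$, then Algorithm 1 is well defined. For every reward sequence, every $T$ and every $A^*\in\mathcal A$,*

$$\mathbb E\sum_{t=1}^T\big(f_t(A^*)-f_t(S_t)\big)\ \le\ \frac{100\cdot27^r}{\sigma_0^2}\binom nr .$$

Appendix A.3 contains the proof. The algorithm does not need to know $T$. When $\theta\le1/2$, the bound is $400\cdot27^r\binom nr$.

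### 4.5 Matching Lower Bounds

**Theorem 4.6 (Necessity of $\theta\le1$).** *Let $k\ge r$ and $\theta=\theta(r,s)$. Let $\ell$ be a positive integer with $\ell r\le n$ and $\zeta:=1-1/\theta-1/\ell>0$. Then, for every $T$,*

$$\mathcal R_T\ \ge\ \frac{\zeta^2}{12\,\ell r^4}\sqrt T .$$

*The bound holds already for reward vectors drawn i.i.d. from a distribution on $\{0,1\}^n$.*

The factor $\binom nr$ in Theorem 4.5 is also necessary.

**Proposition 4.7 (Cost of finding the best set).** *For $k\ge r$,*

$$\mathcal R_T\ \ge\ 2^{-k}\sum_{t=1}^T\Big(1-\frac tN\binom kr\Big)_+ .$$

These two results are proved in Appendices A.4 and A.5.

**Remark 4.8 (Role of feedback).** If all of $x_t$ is revealed after each round, one spare probe suffices for every $r$. Run exponential weights on $\mathcal A$ with rate $1/r$, draw $A$ and $B$ independently from its distribution, and probe $A$ together with one random element of $B$. The anchors have regret at most $r\ln N+\frac1r\sum_t\operatorname{Var}f_t(A)$. Since $\operatorname{Var}f(A)\le\mathbb E(f(B)-f(A))_+\le r\,\mathbb Eg$, the learner's regret is at most $r\ln N$. The growth of $s_r$ is therefore caused by seeing only the probed arms.

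### 4.6 Locating the Threshold

**Theorem 4.9 (Bounds on $\theta$).** *Let $0\le s\le r$.*

1. *If $s\ge\sqrt{r(\ln r+2)}$, then $\theta(r,s)\le1/2$.*
2. *If $s\le\sqrt{r\ln r}-3\sqrt r$, then $\theta(r,s)>2$.*
3. *If $s<r$ and $\theta(r,s)\le1$, then $\theta(r,s+1)<1$.*

The proof, in Appendix A.6, compares (2) with a least squares problem that has a closed-form value. The comparison costs only $O(\sqrt r)$ in degree, so it preserves the leading constant.

## 5 Conclusion

Bounded regret against the best $r$-set, for every number of arms, is possible exactly when $k\ge r+s_r$, where $s_r=\sqrt{r\ln r}+O(\sqrt r)$. The algorithm and the lower bound come from the primal and the dual of one linear program. Bounded ratio updates allow the algorithm to work up to and including the critical value $\theta=1$.

Some finer questions remain. When $1<\theta\le2$, the lower bound needs more than $2r$ arms, and the threshold for smaller $n$ may differ. We have not determined the optimal dependence on $n$ in the $\sqrt T$ regime, or at $\theta=1$, where our bound is very large. The algorithm also stores one weight for each $r$-set, so it is efficient only for small $r$.

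## A Appendix

### A.1 Proof of Lemma 4.3

Since $\theta\le1$, the polynomial $1-Q$ takes values in $[0,1]$ on $\{0,\dots,r\}$. The coefficient $c_j$ is its $j$-th forward difference at zero, so $|c_j|\le2^j$. Hence $\phi(0)=0$, and for $z\in\{1,\dots,s\}$,

$$|\phi(z)|\le\sum_{j=1}^s2^j\binom rj\le M .$$

For a level $v$, let $m_v:=|\{i\in B:x_i>v\}|$ and $Z_v:=|\{i\in C:x_i>v\}|$. Then

$$g=\int_{f(A)}^1\mathbf 1\{Z_v\ge1\}\,dv,\qquad (f(B)-f(A))_+=\int_{f(A)}^1\mathbf 1\{m_v\ge1\}\,dv .$$

The first identity gives $|\hat G|\le Mg$.

Each $j$-subset of $B$ lies in $C$ with probability $\binom sj/\binom rj$. Therefore $\mathbb E\binom{Z_v}j=\binom{m_v}j\binom sj/\binom rj$, and so $\mathbb E\phi(Z_v)=1-Q(m_v)$. We also have $\Pr(Z_v\ge1)=h_s(m_v)$. By (2), for every $m\in\{0,\dots,r\}$,

$$1-Q(m)\ \le\ \mathbf 1\{m\ge1\}\ \le\ 1-Q(m)+\vartheta h_s(m).$$

Substituting $m=m_v$ and integrating over $v\in[f(A),1]$ proves the lemma. ∎

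### A.2 Proof of Lemma 4.4

**The step.** From (4),

$$1+\frac1{\tilde w_A}=\Big(1+\frac1{w_A}\Big)\Big(1-\frac{\xi_A}{1+w_A}\Big),\qquad 1+\tilde w_A=(1+w_A)\Big(1+\frac{w_A}{1+w_A}\cdot\frac{\xi_A}{1-\xi_A}\Big).$$

The ratio bound gives $\xi_A/(1-\xi_A)\le\xi_A+2\epsilon|\xi_A|$. By definition, $\xi_A/(1+w_A)=\eta u_A/N$. Applying $\ln(1+z)\le z$ to each term of $\Psi$ yields

$$\Psi(\tilde w)-\Psi(w)\le-\eta u_{A^*}+\eta\sum_Ap_A\big(u_A+2\epsilon|u_A|\big).$$

**The normalization.** Let $z_A:=\tilde w_A/(1+\tilde w_A)$. For $0<\lambda<1/\max_Az_A$, let $w_A(\lambda):=\lambda z_A/(1-\lambda z_A)$, so that $w(1)=\tilde w$. Then

$$\Psi(w(\lambda))=-N\ln(\lambda z_{A^*})-\sum_A\ln(1-\lambda z_A),\qquad \lambda\frac{d}{d\lambda}\Psi(w(\lambda))=\sum_Aw_A(\lambda)-N .$$

The last expression increases continuously and strictly from $-N$ to $\infty$. Thus the normalizing $\lambda$ exists, is unique, and minimizes $\Psi(w(\lambda))$. In particular, $\Psi(w^+)\le\Psi(\tilde w)$. ∎

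### A.3 Proof of Theorem 4.5

Fix a round and condition on the past. If no challenger is drawn, set $u=0$ and $g=0$.

**The sampling is well defined.** Some weight is at least one, so $\mathcal H$ is nonempty. We have

$$\sum_{B\ne A}q_B\le\vartheta(1-p_A)+\sigma .$$

If $\theta<1$, this is at most $\vartheta+\sigma=1$.

If $\theta=1$, the $N$ candidate intervals in step 1 are disjoint and lie in $(0,1)$. At most $N-1$ weights are below one, so some interval contains no weight and $\sigma$ exists. Every $A\in\mathcal H$ then has $w_A\ge N\sigma$, that is, $p_A\ge\sigma$. The sum is again at most one. In both cases $\sigma_0\le\sigma\le1$.

**The ratios are bounded.** By Lemma 4.3 and $g\le1$, we have $|\hat G|\le M$ and $|\hat G+\vartheta g|\le2M$. Since $q_B\ge\frac\sigma2(p_B+\frac1N)$,

$$|\xi_B|\le\frac{4M\eta}\sigma .$$

For the anchor, $1+1/w_A\le3M/\sigma$ because $A\in\mathcal H$, and $p_B/q_B\le1/\vartheta\le2$. Hence

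$$|\xi_A|\le\eta\Big(1+\frac1{w_A}\Big)\frac{p_B}{q_B}M\le\frac{6M^2\eta}\sigma .$$

Both bounds are at most $6M^2\eta/\sigma_0=\epsilon$, so Lemma 4.4 applies.

**The surplus pays for the update.** If $B\in\mathcal H$, the two terms containing $\hat G$ cancel in the mean score. If $B\notin\mathcal H$, then $Mp_B\le\sigma/(2N)$. In either case,

$$\sum_{D\in\mathcal A}p_Du_D=\frac{p_B}{q_B}\Big(\vartheta g+\mathbf 1\{B\notin\mathcal H\}\hat G\Big)\le\frac g{q_B}\Big(\vartheta p_B+\frac\sigma{2N}\Big).$$

Also, since $6M\epsilon\le\sigma/2$,

$$2\epsilon\sum_{D\in\mathcal A}p_D|u_D|\le2\epsilon(2M+1)\frac{p_B}{q_B}\,g\le\frac g{q_B}\cdot\frac\sigma2\,p_B .$$

By the definition of $q_B$, the two right-hand sides sum to $g$. Lemma 4.4 therefore gives, for every outcome of the round,

$$\Psi(w^+)-\Psi(w)\le\eta\,(g-u_{A^*}). \tag{5}$$

**The comparator's score is optimistic.** By Lemma 4.3, the outcomes in which $A^*$ is the challenger contribute to $\mathbb Eu_{A^*}$ the amount

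$$\sum_{D\in\mathcal H\setminus\{A^*\}}\bar p_D\,\mathbb E[\hat G+\vartheta g\mid A=D,\,B=A^*]\ \ge\ \sum_{D\in\mathcal H}\bar p_D\big(f(A^*)-f(D)\big)_+ .$$

If $A^*\in\mathcal H$, the outcomes in which it is the anchor contribute

$$-\bar p_{A^*}\sum_{D\in\mathcal H\setminus\{A^*\}}\frac{p_D}{p_{A^*}}\,\mathbb E[\hat G\mid A=A^*,\,B=D]\ \ge\ -\sum_{D\in\mathcal H}\bar p_D\big(f(D)-f(A^*)\big)_+ .$$

Here we used $\bar p_{A^*}p_D/p_{A^*}=\bar p_D$. If $A^*\notin\mathcal H$, this contribution is zero and the same lower bound holds. Adding the two contributions,

$$\mathbb Eu_{A^*}\ge f(A^*)-\mathbb Ef(A). \tag{6}$$

**Summation.** The learner earns $f(S)=f(A)+g$. By (5) and (6),

$$\mathbb E[f(A^*)-f(S)]\le\mathbb E[u_{A^*}-g]\le\frac{\mathbb E[\Psi(w)-\Psi(w^+)]}\eta .$$

The potential starts at $2N\ln2$ and stays nonnegative. The total expected regret is thus at most $2N\ln2/\eta\le100M^3N/\sigma_0^2$. ∎

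### A.4 Proof of Theorem 4.6

The assumption $\zeta>0$ implies $\ell\ge2$ and $\theta>1$. Hence $s<r$ and $k=r+s<2r$. We begin with a consequence of duality.

**Lemma A.1.** *There are distributions $\mu,\nu$ on $\{0,1\}^r$ and a number $\Delta\ge1/r$ such that:*

1. *$\mu$ and $\nu$ have the same marginal on every set of at most $s$ coordinates;*
2. *$\mu(\mathbf 0)=0$ and $\nu(\mathbf 0)=\Delta$;*
3. *under either distribution, any fixed set of at most $s$ coordinates contains a one with probability at most $\Delta/\theta$.*

*Proof.* For $s=0$, take point masses at $\mathbf 1$ and $\mathbf 0$, with $\Delta=1$.

For $s\ge1$, the linear program (2) is feasible and bounded. Strong duality gives multipliers $a_m,b_m\ge0$ for the upper and lower constraints such that

$$\sum_{m=1}^ra_mh_s(m)=1,\qquad \sum_{m=1}^r(a_m-b_m)F(m)=\theta F(0)\quad\text{whenever }\deg F\le s .$$

Taking $F\equiv1$ shows that $Z:=\sum_ma_m=\theta+\sum_mb_m$. Under $\mu$, let the number of ones be $m\ge1$ with probability $a_m/Z$. Under $\nu$, let it be $m\ge1$ with probability $b_m/Z$, and zero with probability $\Delta:=\theta/Z$. In both cases, place the ones uniformly at random. This gives property 2.

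Every polynomial of degree at most $s$ in the number of ones has the same mean under $\mu$ and $\nu$. Given $m$ ones, any $j$ specified coordinates are all one with probability $\binom mj/\binom rj$. For $j\le s$ these probabilities therefore agree on average, and inclusion–exclusion gives property 1.

A fixed $s$-set contains a one with probability $\mathbb E_\mu h_s(m)=1/Z=\Delta/\theta$, which gives property 3. By (1) this probability is at least $s/r$, so $\Delta\ge1/r$. ∎

**The instances.** Choose disjoint blocks $L_1,\dots,L_\ell$ of $r$ arms, each indexed by $\{1,\dots,r\}$. All other arms always have reward zero. For $y\in\{0,1\}^r$, let $x^{j,y}$ be the vector that is zero on $L_j$ and equals $y$ on each of the other blocks. Let $\mu_j$ and $\nu_j$ be its laws for $y\sim\mu$ and $y\sim\nu$.

As in other bandit lower bounds [7], we mask the signal with noise that affects all candidates equally. Let $U:=(U_1+U_2)/2$, where:

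- $U_1$ draws $j$ uniformly and $y\sim(\mu+\nu)/2$, and forms $x^{j,y}$. If $y\ne\mathbf 0$, it then sets a uniformly random arm of $L_j$ to one.
- $U_2$ places a single one in each block, independently and uniformly.

Under $U$, either all rewards are zero or every block contains a one. Put $\delta:=\zeta/(6\ell r^3\sqrt T)$, so that $\ell\delta\le1/2$ and $\delta\le1/(4r^3)$. Define

$$P_0:=(1-\ell\delta)U+\delta\sum_{j=1}^\ell\mu_j,\qquad P_i:=P_0+\delta(\nu_i-\mu_i),\quad i=1,\dots,\ell .$$

In instance $i$, the reward vectors are i.i.d. with law $P_i$.

**Regret in one round.** Fix $i\ge1$ and a probe set $S$. Let $e(S):=P_i(x\ne\mathbf 0,\ x_S=\mathbf 0)$, so that $\mathbb E_if(S)=P_i(x\ne\mathbf 0)-e(S)$. Only the component $\nu_i$ contributes to $e(L_i)$, and hence $e(L_i)=\delta(1-\Delta)$. There are three cases for $S$.

- *$S$ contains $L_j$ for some $j\ne i$.* Under $\mu_j$, the rest of $S$ reads at most $s$ coordinates of $y$. Lemma A.1 gives $e(S)\ge\delta(1-\Delta/\theta)$.
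- *$S$ contains $L_i$.* The same argument with $\nu_i$ gives $e(S)\ge\delta(1-\Delta-\Delta/\theta)$.
- *$S$ contains no block.* Let $k_j:=|S\cap L_j|\le r-1$. Under $U_2$, the set misses every one with probability $\prod_j(1-k_j/r)$. For $r=1$ this equals one. For $r\ge2$, convexity gives $1-k_j/r\ge r^{-k_j/(r-1)}$, and $\sum_jk_j\le2r-1\le3(r-1)$. So the product is at least $r^{-3}$, and $e(S)\ge1/(4r^3)\ge\delta$.

In all three cases,

$$\mathbb E_i[f(L_i)-f(S)]=e(S)-e(L_i)\ge\delta\Delta\Big(1-\frac1\theta-\mathbf 1\{L_i\subseteq S\}\Big). \tag{7}$$

**Information in one round.** A superscript $S$ denotes the marginal on $S$. If $L_i\subseteq S$, then $\mu_i^S=\nu_i^S$ by Lemma A.1, so $P_i^S=P_0^S$.

Otherwise, the extra one that $U_1$ places in $L_i$ falls outside $S$ with probability at least $1/r$. Therefore, pointwise,

$$P_0^S\ \ge\ \frac14U_1^S\ \ge\ \frac{\mu_i^S+\nu_i^S}{8\ell r}.$$

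Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_i^S\,\|\,P_0^S)\le8\ell r\delta^2\sum_o\frac{(\mu_i^S(o)-\nu_i^S(o))^2}{\mu_i^S(o)+\nu_i^S(o)}\le16\ell r\delta^2,$$

where the sum runs over outcomes $o$ with positive denominator.

By the chain rule and Pinsker's inequality, the laws of the whole interaction in instances $i$ and $0$ have total variation distance at most $\delta\sqrt{8\ell rT}\le\zeta/2$.

**Choice of instance.** Let $\tau_i$ be the number of rounds with $L_i\subseteq S_t$. A probe set contains at most one block, so some $i$ has $\mathbb E_0\tau_i\le T/\ell$. For this $i$, we have $\mathbb E_i\tau_i\le T(1/\ell+\zeta/2)$. Summing (7) over the rounds, the regret against $L_i$ is at least

$$\delta\Delta T\Big(1-\frac1\theta-\frac1\ell-\frac\zeta2\Big)=\frac{\delta\Delta T\zeta}2\ge\frac{\zeta^2\sqrt T}{12\,\ell r^4}.$$

This proves the theorem. ∎

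### A.5 Proof of Proposition 4.7

Draw $A^*$ uniformly from $\mathcal A$. Given $A^*$, draw each $x_t$ independently and uniformly from the binary vectors with an odd number of ones on $A^*$. Then $f_t(A^*)=1$, so no round has negative regret. On any set $S\not\supseteq A^*$, the rewards are independent fair bits. Probing such a set has expected regret at least $2^{-k}$.

Compare this with a run of the learner on independent fair bits. The two runs can be coupled to agree up to and including the first choice of a set that contains $A^*$. In the fair run, the probe sets are independent of $A^*$, and each contains at most $\binom kr$ members of $\mathcal A$. Hence $A^*\not\subseteq S_t$ with probability at least $1-t\binom kr/N$. Summing over $t$ proves the claim. ∎

### A.6 Proof of Theorem 4.9

For $0\le j\le r$, let

$$\Gamma_j:=\frac{(r+j)!\,(r-j)!}{(r!)^2}=\prod_{i=1}^j\frac{r+i}{r+1-i}.$$

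The $i$-th factor equals $\frac{1+z}{1-z}$ with $z=\frac{2i-1}{2r+1}$, so its logarithm is at least $2z$. It also equals $1+\frac{2i-1}{r+1-i}$. Summing the logarithms gives

$$\frac{j^2}{r+1/2}\ \le\ \ln\Gamma_j\ \le\ \frac{j^2}{r+1-j}. \tag{8}$$

The next lemma is a standard computation with orthogonal polynomials.

**Lemma A.2.** *For $1\le j\le r$, the minimum of $\sum_{m=1}^rF(m)^2$ over polynomials with $\deg F<j$ and $F(0)=1$ is $1/(\Gamma_j-1)$.*

*Proof.* The discrete Chebyshev polynomials [15, §2.8] are

$$t_d(z)=d!\sum_{i=0}^d(-1)^{d-i}\binom di\binom{z+i}d\binom{z+i-r}d,\qquad 0\le d<r .$$

The polynomial $t_d$ has degree $d$. They are orthogonal on $\{0,\dots,r-1\}$, with

$$\|t_d\|^2=\sum_{z=0}^{r-1}t_d(z)^2=\frac{(r+d)!}{(2d+1)(r-d-1)!}.$$

At $z=-1$, only the term $i=0$ is nonzero, so $|t_d(-1)|=(r+d)!/r!$. Hence

$$\frac{t_d(-1)^2}{\|t_d\|^2}=(2d+1)\frac{(r+d)!\,(r-d-1)!}{(r!)^2}=\Gamma_{d+1}-\Gamma_d .$$

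Expand $F(z+1)$ in $t_0,\dots,t_{j-1}$ and evaluate at $z=-1$. The Cauchy–Schwarz inequality gives $F(0)^2\le(\Gamma_j-1)\sum_{m=1}^rF(m)^2$, and equality is attained. ∎

**Part 1.** The case $s=r$ is immediate. If $s<r$, the hypothesis forces $r\ge4$, and so $s^2\ge3r$. By (8), $\ln\Gamma_{s+1}\ge s^2/r\ge\ln r+2$. Thus $\Gamma_{s+1}-1\ge6r$.

Let $F$ be the minimizer in Lemma A.2 for $j=s+1$. Then $|F(m)|\le a:=(6r)^{-1/2}$ for $m=1,\dots,r$. The polynomial $Q:=(F+a)/(1+a)$ has $Q(0)=1$ and $0\le Q(m)\le2a$ at these points. By (1),

$$\theta\le\frac{2ar}s\le\frac2{\sqrt{18}}<\frac12 .$$

**Part 2.** The case $s=0$ is immediate. Otherwise put $\beta:=\sqrt{\ln r}$. The hypothesis reads $1\le s\le(\beta-3)\sqrt r$, so $\beta>3$.

Let $d:=\lceil\sqrt r\,\rceil$, let $\mathsf T_d$ be the Chebyshev polynomial of the first kind, and set

$$W(m):=\frac{r\,\big(1-\mathsf T_d(1-2m/r)\big)}{2d^2m}.$$

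This is a polynomial of degree $d-1$. Since $\mathsf T_d'(1)=d^2$, we have $W(0)=1$. Since $|\mathsf T_d|\le1$ on $[-1,1]$, we have $0\le W(m)\le1/m$ for $m=1,\dots,r$.

Let $Q$ be optimal in (2), and put $F:=QW^2$ and $j:=s+2d-1$. Then $F(0)=1$ and $\deg F<j$. Moreover,

$$j\le(\beta-1)\sqrt r+1\le\Big(\beta-\frac12\Big)\sqrt r\le\frac r2 .$$

By (1), $|F(m)|\le\theta s/(rm)$ for $m=1,\dots,r$. Lemma A.2 now gives

$$\frac1{\Gamma_j}\le\sum_{m=1}^rF(m)^2\le\frac{2\theta^2s^2}{r^2}.$$

On the other hand, by (8) and $\beta>3$,

$$\ln\Gamma_j\le\frac{j^2}r\Big(1+\frac{2j}r\Big)\le\Big(\beta-\frac12\Big)^2+2\beta^3e^{-\beta^2/2}\le\beta^2-\beta+1 .$$

Combining the two bounds, and using $e^v/v^2\ge e^2/4$ for $v>0$,

$$\theta^2\ge\frac{r^2}{2s^2\Gamma_j}\ge\frac{e^{\beta-1}}{2(\beta-3)^2}\ge\frac{e^4}8>4 .$$

**Part 3.** Let $Q$ be optimal for $s$. For $0<\alpha<1$, put

$$Q_\alpha:=(1-\alpha)Q+\alpha(1-h_{s+1}).$$

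This polynomial has degree at most $s+1$, equals one at zero, and is nonnegative on $\{1,\dots,r\}$. Fix $m$ in this set.

If $h_s(m)<1$, then $Q(m)\le h_s(m)<h_{s+1}(m)$, so $Q_\alpha(m)<h_{s+1}(m)$ for small $\alpha$. If $h_s(m)=1$, then $h_{s+1}(m)=1$ and $Q_\alpha(m)\le1-\alpha$. For small $\alpha$, all $r$ inequalities $Q_\alpha(m)<h_{s+1}(m)$ therefore hold, and $\theta(r,s+1)<1$. ∎

### A.7 Proof of Theorem 4.1

The bounds on $s_r$ follow from parts 1 and 2 of Theorem 4.9, together with $s_r\le r$.

**Part 1.** In each round, give reward one to a uniformly random arm among the first $r$, and zero to all others. The first $r$ arms together earn one. Any $k$ arms earn at most $k/r$ in expectation.

**Part 2.** Exp3 [3], run with the members of $\mathcal A$ as its arms, has expected regret $O(\sqrt{TN\ln N})$. Since $\theta>1$, we can choose $\ell$ with $1/\theta+1/\ell<1$. Theorem 4.6 then gives $\mathcal R_T=\Omega(\sqrt T)$ for every $n\ge\ell r$. If $k-r\le\sqrt{r\ln r}-3\sqrt r$, then $\theta>2$ by Theorem 4.9, and $\ell=2$ suffices.

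**Part 3.** Here $\theta\le1$, so Theorem 4.5 bounds $\mathcal R_T$ uniformly in $T$. If $k>r+s_r$, then either $s=r$ or $s>s_r$. In both cases $\theta<1$, using part 3 of Theorem 4.9 in the second. Then $\sigma_0$ depends only on $r$ and $k$, so $\mathcal R_T=O(\min\{T,n^r\})$.

For the matching lower bound, apply Proposition 4.7 and let $D:=N/\binom kr$. If $D\ge2$, every term with $t\le D/2$ is at least $1/2$. If $D<2$, the first term is at least $r/(k+1)$, because $n\ge k+1$. In both cases $\mathcal R_T=\Omega(\min\{T,D\})=\Omega(\min\{T,n^r\})$, with constants depending only on $r$ and $k$. ∎
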